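# Adaptive Variance Reduction with Average Smoothness Only Near Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive variance reduction methods such as Ada-STORM find a point with gradient norm $\mathcal O(T^{-1/3})$ from $T$ stochastic gradients, provided that average smoothness holds on the whole space. We show that it is needed only where the gradient is already small. Suppose it holds, with constant $L_g$, on the part of the initial sublevel set where $\|\nabla f\|\le g$. We give a method that knows no problem parameter, including $g$, and attains the rate
$$\min\Big\{(L\Delta\sigma^2/T)^{1/4},\ (L_g\Delta\sigma/T)^{1/3}+(\sigma/g)\sqrt{L\Delta/T}\Big\}$$
with high probability, up to a universal constant and lower-order terms. Here $L$ is the smoothness of $f$, $\Delta$ is the initial gap and $\sigma^2$ is the variance. We prove a matching lower bound for all randomized algorithms. In particular, the rate $T^{-1/3}$ is attainable exactly when $g$ is at least of order $T^{-1/6}$.

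## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is non-convex and is observed through stochastic gradients $\nabla f(x;\xi)$. The goal is to make $\|\nabla f\|$ small with $T$ gradient evaluations.

For smooth objectives and bounded variance, SGD converges at the rate $T^{-1/4}$ (Ghadimi and Lan, 2013). Variance reduction improves this to $T^{-1/3}$ under average smoothness, which says that a stochastic gradient is Lipschitz in mean square (Fang et al., 2018). Both rates are optimal (Arjevani et al., 2023). Jiang et al. (2024) obtained the faster rate without tuning. Their Ada-STORM method guarantees, for $0<\alpha<1/3$,
$$\mathbb E\|\nabla f(x_\tau)\|=\mathcal O\Big(\big(\Delta^{\frac1{2(1-\alpha)}}+\sigma^{\frac1{1-\alpha}}+L^{\frac1{2\alpha}}\big)T^{-1/3}\Big).\tag{1}$$
Later methods adapt to whether average smoothness holds (Jiang et al., 2026), and nearly recover the optimal dependence on the parameters (Jiang, 2026).

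All these $T^{-1/3}$ guarantees impose average smoothness on $\mathbb R^d$. A kink in the sample losses, however far from a solution, can violate it. This raises the following question.

> *Where must average smoothness hold for the rate $T^{-1/3}$ to be attainable, and can an adaptive method attain it under that requirement alone?*

We answer this question for regions defined by the gradient norm. Rebuilding a gradient estimate of accuracy $\epsilon$ costs $\sigma^2/\epsilon^2$ samples. At a point with gradient norm $g$, one step lowers $f$ by about $g^2/L$. A method can therefore discard its estimate whenever the gradient reaches $g$, at a total cost of $L\Delta\sigma^2/(g^2\epsilon^2)$. This is no more than the usual cost $L\Delta\sigma/\epsilon^3$ once $g\ge\sqrt{\sigma\epsilon}$. We turn this calculation into an algorithm and show that it is tight. Our contributions are as follows.

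- **Weaker assumptions.** We obtain the rate $T^{-1/3}$ with average smoothness only where $\|\nabla f\|\lesssim T^{-1/6}$. Smoothness of $f$ and bounded variance are needed only on the initial sublevel set. To our knowledge, the rate is new for this class even when all parameters are known.
- **A stronger guarantee.** The coefficient in (1) is replaced by the optimal $(L_g\Delta\sigma)^{1/3}$, without tuning. The bound holds with high probability, and logarithms appear only in lower-order terms.
- **Optimality.** A matching lower bound covers the whole transition from $T^{-1/3}$ to $T^{-1/4}$ as the region shrinks.

**Table 1.** Leading terms when all smoothness constants equal $L$. Here $S$ is the initial sublevel set, and $\Gamma_\Delta=s(1+\log s)^2$ with $s=1+|\log_2\Delta|$.

| Method | Average smoothness needed on | Leading term | Adaptive |
|---|---|---|---|
| Fang et al. (2018) | $\mathbb R^d$ | $(L\Delta\sigma/T)^{1/3}$ | no |
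| Jiang et al. (2024) | $\mathbb R^d$ | equation (1) | yes |
| Jiang et al. (2026) | $\mathbb R^d$ | $(\Delta+L+\sigma)T^{-1/3}$ | yes |
| Jiang (2026) | $\mathbb R^d$ | $(\Gamma_\Delta L\Delta\sigma/T)^{1/3}$ | yes |
| **Theorem 1** | $\{x\in S:\Vert\nabla f(x)\Vert\le\sigma^{2/3}(L\Delta/T)^{1/6}\}$ | $(L\Delta\sigma/T)^{1/3}$ | yes |

## 2 Related work

We review the two lines of work on which our method builds.

### 2.1 Variance reduction and its assumptions

We use the recursive estimator of SARAH (Nguyen et al., 2017) with the normalized steps of SPIDER (Fang et al., 2018). STORM (Cutkosky and Orabona, 2019) replaces the periodic restarts of this estimator with momentum.

Several analyses let the smoothness constant grow with the gradient norm (Reisizadeh et al., 2023; Chen et al., 2023; Liu et al., 2023). Li et al. (2023) handle such growth by confining the iterates to a sublevel set. Fradin et al. (2026) separate the regularity of the noise from that of $f$ and allow heavy tails. The variance-reduced methods in these works still need the noise to be regular at points with large gradient. We require only bounded variance there.

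### 2.2 Adaptive methods

STORM+ (Levy et al., 2021) and META-STORM (Liu et al., 2022) remove tuning under boundedness conditions, which Ada-STORM avoids. The strongest result we know is that of Jiang (2026). It matches the tuned complexity up to the factor $\Gamma_\Delta$, also for heavy-tailed noise. Like that method, ours sets its scale from a gradient-norm estimate at the best point so far.

Grid search followed by validation is used by Attia and Koren (2024), Khaled and Jin (2024) and Zhao et al. (2026). Dividing the budget over a grid costs a logarithmic factor, which we avoid by letting the configurations share one trajectory. Our descent test combines three known devices: integrating gradients along a path (e.g., Cutkosky et al., 2023), a stochastic sufficient-decrease condition (Paquette and Scheinberg, 2020), and medians of independent estimates (Nemirovski and Yudin, 1983).

## 3 Adaptive variance reduction under local average smoothness

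This section states the assumptions, describes the method and gives its guarantee. The letters $C$ and $c$ denote positive universal constants.

### 3.1 Assumptions

Let $f$ be continuously differentiable and let $x_1$ be the initial point. Let $S$ be the connected component of $\{x:f(x)\le f(x_1)\}$ that contains $x_1$. For $g\in(0,\infty]$, put
$$S_g=\{x\in S:\|\nabla f(x)\|\le g\},\qquad \zeta(x;\xi)=\nabla f(x;\xi)-\nabla f(x).$$
Samples are independent. As in STORM, our method evaluates each sample at no more than two points and never uses function values.

**Assumption 1** (Smoothness and gap). For some $L,\Delta>0$, we have $f\ge f(x_1)-\Delta$ on $S$, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for every segment $[x,y]\subset S$.

**Assumption 2** (Bounded variance). For $x\in S$, $\mathbb E\zeta(x;\xi)=0$ and $\mathbb E\|\zeta(x;\xi)\|^2\le\sigma^2$.

**Assumption 3** (Local average smoothness). For every segment $[x,y]\subset S_g$,
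$$\mathbb E\|\zeta(x;\xi)-\zeta(y;\xi)\|^2\le L_g^2\|x-y\|^2 .$$

**Remark:** The assumptions behind (1) imply ours with $g=\infty$ and $L_g=L$. The converse fails. Take $f(x;\xi)=x^2/2+\xi_1x+(x-\xi_2)_+$, with $\xi_1$ standard normal and $\xi_2$ uniform on $[1,2]$. No average smoothness constant exists on $[1,2]$, yet Assumption 3 holds with $g=1$ and $L_g=0$. Note also that Assumption 3 does not relate different components of $S_g$.

### 3.2 The proposed method

The inputs are $x_1$, a budget $T\ge2$, a confidence level $\delta\in(0,1/2]$ and a stopping tolerance $\lambda\ge0$. Set
$$\iota=\lceil\log_2(T/\delta)\rceil,\quad m=(5\iota)^4,\quad K=8\iota,\quad R=2\iota+1,\quad n=\Big\lfloor\frac{T}{13mK}\Big\rfloor,\quad N=\Big\lfloor\frac nR\Big\rfloor .$$
Write $u(v)=v/\|v\|$, where $u(0)$ is a fixed unit vector.

The first routine generates a path. While the estimate is small, it takes short steps and corrects the estimate recursively. When the estimate reaches a threshold $h$, it takes one long step and discards the estimate.

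**Algorithm 1: Path$(x;q,\eta,r,h)$**

Set $y=x$ and run $\lfloor n/q\rfloor$ *epochs* of the following form.

1. Let $v$ be the mean of $q$ fresh stochastic gradients at $y$.
2. While $\|v\|<h$ and the epoch has made fewer than $q$ short steps, make a *short step*. That is, set $y'=y-\eta u(v)$, draw $\xi$, and update $v\leftarrow v+\nabla f(y';\xi)-\nabla f(y;\xi)$ and $y\leftarrow y'$.
3. If $\|v\|\ge h$, make a *long step* $y\leftarrow y-r\,u(v)$.

Return the polygon $p:[0,\ell]\to\mathbb R^d$ traced by $y$, parametrized by arc length.

The second routine estimates the decrease $D(s)=f(p(0))-f(p(s))$. It cuts the path when the estimated average slope falls below $\theta$. It returns a new iterate, a score and a candidate output.

**Algorithm 2: Certify$(p,\theta)$**

1. Set $s_0=0$, $s_1=1/(2T^2)$ and $s_j=s_1(\ell/s_1)^{(j-1)/N}$ for $2\le j\le N+1$.
2. Let $\hat\nabla_0$ be the mean of $N$ fresh gradients at $p(0)$. For $1\le i<N$, let $\hat\nabla_i$ be one fresh gradient at $p(s_i)$. Form the sums $\sum_{i<j}\langle\hat\nabla_i,p(s_i)-p(s_{i+1})\rangle$ for $1\le j\le N$.
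3. Perform step 2 independently $R$ times, and let $F_j$ be the median of the $j$-th sums.
4. Let $J$ be the first $j$ with $F_j<\theta s_j$, or $N+1$ if there is none.
5. If $J=1$, set $\bar s=0$ and return $(p(0),0,p(0))$. Otherwise set $\bar s=s_J$, choose $j^*\in\arg\max_{1\le j<J}F_j$, draw $U$ uniformly from $[0,\bar s]$, and return $(p(s_{j^*}),F_{j^*},p(U))$.

The main algorithm always runs the configuration with the best recent scores. Let $\hat G(y)$ be the median of the norms of $R$ independent means, each of $N$ fresh gradients at $y$. Let $\mathcal G$ be the set of integer powers of two in $[T^{-2},T^2]$.

**Algorithm 3: Adaptive local variance reduction**

1. If $N<80\iota$, return $x_1$. Otherwise set $x=\hat x=x_1$ and $G=G_0=\hat G(x_1)$.
2. Let $\mathcal C$ consist of all $(q,\eta,r,h)$ with $q\in\mathcal G\cap[1,n]$, $\eta,r\in\mathcal G$ and $h\in\{0\}\cup G_0\mathcal G$.
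3. Run $K$ *cycles*, each consisting of $2m$ *trials* of the following form.
   - If $G\le\lambda$, return $\hat x$.
   - Choose $\mathbf c\in\mathcal C$ with the largest mean score in the current cycle. Configurations not yet used in this cycle have mean $+\infty$.
   - Set $(x,a,y)\leftarrow\text{Certify}(\text{Path}(x;\mathbf c),\,G/300)$, and record $a$ as a score of $\mathbf c$.
   - Compute $G'=\hat G(y)$. If $G'\le G/2$, set $(\hat x,G)\leftarrow(y,G')$.
4. Return $\hat x$.

We have $|\mathcal C|\le m$. A trial uses at most $3n+2n+n$ evaluations, so the total is at most $n+12mKn\le T$. Define
$$\varepsilon_T=\min\Big\{\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4},\ \Big(\frac{L_g\Delta\sigma}{T}\Big)^{1/3}+\frac\sigma g\sqrt{\frac{L\Delta}{T}}\Big\},\qquad 
\nu_T=\iota^4\sqrt{\frac{\sigma^2+L\Delta}{T}}+\frac{L+\Delta}{T}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that either (a) $\lambda\ge C\nu_T$, or (b) Assumption 2 holds on all of $\mathbb R^d$. Then, with probability at least $1-\delta$, Algorithm 3 returns a point with*
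$$\|\nabla f(\hat x)\|\le C(\varepsilon_T+\nu_T+\lambda).$$
*In case (b), the choice $\lambda=0$, $\delta=T^{-2}$ also gives $\mathbb E\|\nabla f(\hat x)\|\le C(\varepsilon_T+\nu_T)$.*

**Remark:** Under the assumptions of Jiang et al. (2024), case (b) gives, for every $T\ge2$,
$$\mathbb E\|\nabla f(\hat x)\|\le C(L\Delta\sigma/T)^{1/3}+\tilde{\mathcal O}(T^{-1/2}).$$
Restricting average smoothness to $S_g$ for a fixed $g$ adds only an $\mathcal O(T^{-1/2})$ term. The algorithm does not use $(g,L_g)$, so the bound holds for the best valid pair. Jiang (2026) shows that an unknown scale has an unavoidable cost. Here that cost is additive and is contained in $\nu_T$.

**Remark:** In case (a), the oracle may be biased or have infinite variance outside $S$. The choice $\lambda=T^{-2/5}$ needs no tuning and is $o(T^{-1/3})$. It satisfies (a) once $T$ exceeds a polynomial in $L,\Delta,\sigma$ and $\log(1/\delta)$.

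### 3.3 Unknown budget

The usual doubling trick applies. Run Algorithm 3 from $x_1$ with budgets $2,4,8,\dots$, and report the output of the last completed run. After $T\ge2$ evaluations that run has budget at least $T/4$, so the term $\varepsilon_T$ grows by a factor of at most two.

## 4 Lower bounds

We now show that $\varepsilon_T$ is the minimax rate. In this section an algorithm may be randomized and may evaluate earlier samples again at new points. It observes only the returned gradients.

**Theorem 2.** *Let $L,\Delta,\sigma>0$, $L_g\ge0$ and $g\in(0,\infty]$, and suppose that $\varepsilon_T\ge C\sigma/\sqrt T$. There is a dimension $d$ with the following property. For every algorithm that uses at most $T$ evaluations, even one that knows all the parameters, some instance satisfying Assumptions 1–3 gives*
$$\Pr\big(\|\nabla f(\hat x)\|>c\,\varepsilon_T\big)\ge1/2 .$$
*The instance has continuously differentiable sample functions and satisfies Assumptions 1 and 2 on all of $\mathbb R^d$.*

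**Remark:** Fix positive $L,L_g,\Delta,\sigma$ and let $g=T^{-a}$. By Theorems 1 and 2, the optimal rate is
$$T^{-1/3}\ \text{ for }a\le\tfrac16,\qquad T^{-(1/2-a)}\ \text{ for }\tfrac16\le a\le\tfrac14,\qquad T^{-1/4}\ \text{ for }a\ge\tfrac14 .$$
The proof follows the chain method of Carmon et al. (2020) and Arjevani et al. (2023). It hides each direction in its own block, as Jiang (2026) does. The new feature is that every link has a shallow part, where the direction must be learned, and a steep part, where the noise is replaced.

The next result explains the tolerance in case (a). A method that is reliable under sublevel-set assumptions cannot also resolve gradients much smaller than $\sigma/\sqrt T$. The proof is a rare-sample argument in the style of Carmon and Hinder (2024).

**Theorem 3.** *Let $\sigma>0$, $b=\sigma/(6\sqrt T)$ and $x_1=0$. Suppose that an algorithm with $T$ evaluations, run on the noiseless function $f_0(x)=\frac b2(x-2)^2$, achieves $|f_0'(\hat x)|\le b/2$ with probability at least $2/3$. Then for every $B>0$, it returns $|f'(\hat x)|\ge B$ with probability at least $1/2$ on some instance that satisfies Assumptions 1–3 with $L=\Delta=b$, noise level $\sigma$, $g=\infty$ and $L_g=0$.*

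## 5 Conclusion

Average smoothness is needed only where the gradient norm is at most of order $T^{-1/6}$, and this threshold is sharp. One untuned method attains the optimal leading term for every size of the region. The result concerns oracle complexity: the constants are large, the method uses large batches, and we make no empirical claims. When the $T^{-1/2}$ terms dominate, as in the noiseless case, our bound has logarithmic factors that Jiang et al. (2026) and Jiang (2026) avoid. We also do not treat infinite variance on $S$.

## A Proof of Theorem 1

We begin with a maximal inequality that is used twice.

**Lemma 1.** *Let $X_1,X_2,\dots\ge0$ be adapted to $(\mathcal F_k)$. Suppose that $\Pr(X_k>t\mid\mathcal F_{k-1})\le\Pr(X>t)$ for all $k$ and $t$, where $X\ge0$. If $\psi\ge0$ is non-decreasing and $a>0$, then*
$$\Pr\Big(\exists k:\ \frac1k\sum_{i\le k}\psi(X_i)>a\Big)\le\frac{\mathbb E\psi(X)}a .$$

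*Proof.* On an enlarged probability space, the conditional quantile transform gives independent copies $X_k^*$ of $X$ with $X_k^*\ge X_k$. The running means of $\psi(X_k^*)$ form a non-negative reverse martingale, so Doob's inequality applies. ∎

For a unit-speed polygon $p:[0,\ell]\to\mathbb R^d$ with $p(0)\in S$, let
$$\tau=\max\{s\le\ell:p([0,s])\subset S\}.$$
The maximum exists because $S$ is closed. The map $s\mapsto\nabla f(p(s))$ is $L$-Lipschitz on $[0,\tau]$. Define the average slope and the average gradient norm by
$$\bar D(s)=\frac{D(s)}s,\qquad A(s)=\frac1s\int_0^s\|\nabla f(p(t))\|\,dt,$$
with $\bar D(0)=D'(0+)$ and $A(0)=\|\nabla f(p(0))\|$.

**Lemma 2.** *If $\tau<\ell$, then $\bar D(\tau)\le0$. Moreover, $\|\nabla f\|\le\sqrt{2L\Delta}$ on $S$.*

*Proof.* If $\bar D(\tau)>0$, then $f(p(s))<f(p(0))\le f(x_1)$ for all $s$ slightly above $\tau$. By connectedness these points belong to $S$, which contradicts the definition of $\tau$.

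For the second claim, move from $x\in S$ along $-\nabla f(x)$ for a length $\ell=\|\nabla f(x)\|/L>0$. On $[0,\tau]$ we have $\bar D(s)\ge\|\nabla f(x)\|-Ls/2>0$. Hence $\tau=\ell$ and $\Delta\ge D(\ell)\ge\|\nabla f(x)\|^2/(2L)$. ∎

If $N<80\iota$, then $T\le C\iota^7$, and Lemma 2 gives $\|\nabla f(x_1)\|\le C\nu_T$. From now on assume $N\ge80\iota$. Then $n\ge T/(26mK)$ and $N\ge cT/\iota^6$. Put
$$\kappa=\frac{5\iota}N\le\frac1{16},\qquad\mu=\frac{21\iota\sigma}{\sqrt N},\qquad\theta_0=\max\Big\{4\mu,\ \frac L{T^2},\ \sqrt{8\kappa L\Delta}\Big\}\le C\nu_T .$$
Every path generated by the algorithm has $T^{-2}\le\ell\le T^3$. Hence $s_{j+1}/s_j\le e^\kappa\le1+2\kappa$ for $j\ge1$.

**Accuracy of the medians.** For a call to Certify, let
$$\bar F_j=\sum_{i<j}\langle\nabla f(p(s_i)),p(s_i)-p(s_{i+1})\rangle .$$
Let $\mathcal A$ be the event that both of the following hold throughout the run:

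- $|F_j-\bar F_j|\le\mu s_j$ whenever $p(s_0),\dots,p(s_{j-1})\in S$;
- $|\hat G(y)-\|\nabla f(y)\||\le\mu$ whenever $y\in S$, and for every evaluated $y$ in case (b).

**Lemma 3.** $\Pr(\mathcal A)\ge1-\delta/2$.

*Proof.* We may assume $\sigma>0$. For independent centered $X_i$ and $0<b_1\le b_2\le\cdots$, the inequality of Hájek and Rényi (1955) states that
$$\Pr\Big(\max_j\frac{|X_1+\dots+X_j|}{b_j}\ge t\Big)\le\frac1{t^2}\sum_j\frac{\mathbb EX_j^2}{b_j^2}.$$
Condition on the path. Apply the inequality with $b_j=s_j$ to the errors in one repetition, up to the first node outside $S$. Since $(s_{j+1}-s_j)/s_{j+1}\le\kappa$ for $j\ge1$, the repetition violates the required bounds with probability at most
$$\frac{\sigma^2}{\mu^2}\Big(\frac1N+N\kappa^2\Big)\le\frac{26}{441}<\frac1{16}.$$
By Chebyshev's inequality, one batch mean in $\hat G$ also has error above $\mu$ with probability at most $1/16$.

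A call fails only if at least half of its repetitions fail. This has probability at most $2^R16^{-R/2}=2^{-R}$. There are at most $T$ calls, and $T2^{-R}\le\delta/2$. ∎

**The descent test.** The next lemma holds for every configuration, however badly it is chosen.

**Lemma 4.** *On $\mathcal A$, suppose that Certify is called with $p(0)\in S$ and $\theta\ge\theta_0$, and returns $(x^+,a,y)$. Then:*

1. *$\bar s\le\tau$, so $x^+,y\in S$;*
2. *$f(p(0))-f(x^+)\ge a/2\ge0$ and $a\ge D(\bar s)/2$;*
3. *if $\bar s<\ell$, then $\bar D(\bar s)\le2\theta$.*

*Proof.* The interval $[0,s_1]$ lies within the first step, so $\bar F_1=s_1D'(0+)$. If $J=1$, then $D'(0+)\le5\theta/4$ and all three claims hold.

Let $J\ge2$. We prove by induction on $j\le J$ that
$$s_j\le\tau\quad\text{and}\quad L(s_{i+1}-s_i)\le\theta/2\ \text{ for all }i<j.\tag{2}$$
For $j=1$, we have $D'(0+)\ge3\theta/4$ and $Ls_1\le\theta/2$. Thus $D'\ge\theta/4$ on $[0,\min\{\tau,s_1\}]$, and Lemma 2 gives $s_1\le\tau$.

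Suppose that (2) holds for some $j\le N$. Smoothness along the path gives
$$|\bar F_j-D(s_j)|\le\sum_{i<j}\frac L2(s_{i+1}-s_i)^2\le\frac{\theta s_j}4,$$
and therefore
$$|F_j-D(s_j)|\le\theta s_j/2.\tag{3}$$
If $j<J$, then $F_j\ge\theta s_j$, so $\theta s_j/2\le D(s_j)\le\Delta$. It follows that
$$L(s_{j+1}-s_j)\le2\kappa Ls_j\le4\kappa L\Delta/\theta\le\theta/2 .$$
For $s_j\le s\le\min\{\tau,s_{j+1}\}$, the gradient bound of Lemma 2 gives
$$|D(s)-D(s_j)|\le2\kappa s_j\sqrt{2L\Delta}\le\sqrt\kappa\,\theta s_j\le\theta s_j/4.\tag{4}$$
So $D>0$ on this interval, and Lemma 2 yields $s_{j+1}\le\tau$. This completes the induction and proves claim 1.

For $j<J$, (3) implies $F_j/2\le D(s_j)\le3F_j/2$. Hence $D(s_{j^*})\ge a/2$. By (4), we also have $D(s_J)\le\frac74F_{J-1}\le2a$. This proves claim 2. If $\bar s<\ell$, then $J\le N$ and $F_J<\theta s_J$, so (3) proves claim 3. ∎

**A tuned configuration.** Let $\rho=C_0(\varepsilon_T+\nu_T)$, where $C_0$ is a sufficiently large universal constant. In particular, $\rho\ge\theta_0$. For a configuration $(q,\eta,r,h)$, write
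$$z=\rho/4000,\qquad P=10^4\Delta q/T,\qquad H=\max\{h,\rho\}.$$
We call the configuration *tuned* if
$$\sigma^2/q\le z^2/2,\qquad P\le Hr\le2P,\qquad Lr\le H/4,\tag{5}$$
and if either $h=0$ or
$$\rho\le h\le g/3,\qquad P\le\rho q\eta\le2P,\qquad L\eta\le\rho/4,\qquad L_g^2\eta^2q\le z^2/2.\tag{6}$$

**Lemma 5.** *If $300\rho<G_0\le2\sqrt{L\Delta}$, then $\mathcal C$ contains a tuned configuration.*

*Proof.* In this proof, $C$ does not depend on $C_0$. Let $q\ge1$ be the smallest power of two with $q\ge2\sigma^2/z^2$. Then $q=1$ or $q\le4\sigma^2/z^2$. Since $\rho\ge C_0\iota^4\sigma/\sqrt T$, we have $q\le n$. Put $H_0=\sqrt{8LP}$.

If $H_0\le\rho$, take $h=0$ and $\eta=1$.

Suppose instead that $H_0>\rho$. Since $\rho\ge C_0\sqrt{L\Delta/T}$, this forces $q>1$, and hence
$$H_0\le C\frac\sigma\rho\sqrt{\frac{L\Delta}T}.$$
If $\varepsilon_T$ equaled the first entry of its minimum, we would get $H_0\le C\rho/C_0^2\le\rho$. So it equals the second entry, and $H_0\le Cg/C_0\le g/6$. Choose $h\in[H_0,2H_0)$ such that $h/G_0$ is a power of two. Choose a power of two $\eta\in[P/(\rho q),2P/(\rho q))$. Then
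$$L\eta\le\frac{CL\Delta}{\rho T}\le\frac{C\rho}{C_0^2},\qquad L_g\eta\sqrt q\le\frac{CL_g\Delta\sigma}{\rho^2T}\le\frac{C\rho}{C_0^3},$$
so (6) holds.

In both cases $H\ge H_0$. Choose a power of two $r\in[P/H,2P/H)$. Then $Lr\le2LP/H\le H/4$, so (5) holds.

It remains to check that these values lie in the grid. We have
$$10^4\Delta/T=P/q\le P\le\Delta,\qquad \max\{L,\Delta\}/T\le\rho\le\sqrt{L\Delta},\qquad\rho\le H\le6\sqrt{L\Delta}.$$
Thus $r$, and also $\eta$ when $h>0$, lie between $\sqrt{\Delta/L}/T\ge T^{-2}$ and $2\Delta/\rho\le T^2$. When $h>0$, the bound $\rho\ge\sqrt{L\Delta/T}$ gives $1/(2\sqrt T)\le h/G_0\le\sqrt T$. ∎

**The path of a tuned configuration.** The decision to end an epoch is based on the estimate itself. The path may therefore leave $S_g$ unnoticed, after which Assumption 3 is unavailable. We do not exclude such epochs. Instead, we charge their errors to the progress of the other epochs.

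**Lemma 6.** *Run Algorithm 1 from a point of $S$ with a tuned configuration. With probability at least $15/16$,*
$$A(s)\le3(\bar D(s)+\rho)\quad\text{for all }s\in[0,\tau],\tag{7}$$
*and, if $\tau=\ell$,*
$$\lfloor n/q\rfloor P\le2(D(\ell)+\rho\ell).\tag{8}$$

*Proof.* *Step 1: a martingale for each epoch.* Consider epoch $k$. Let $y_t$ and $v_t$ be the point and the estimate after $t$ short steps. If $y_0\notin S$, set $Z_k=0$. Otherwise define
$$M_0=v_0-\nabla f(y_0),\qquad M_{t+1}=M_t+\big(\zeta(y_{t+1};\xi)-\zeta(y_t;\xi)\big)\mathbf 1\{[y_t,y_{t+1}]\subset S_g\},$$
where $\xi$ is the sample of that step. Keep $M_t$ constant after the last short step, and set $Z_k=\max_{t\le q}\|M_t\|$.

Each indicator is determined before its sample is drawn. So $M_t$ is a martingale, and (5) and (6) give $\mathbb E\|M_q\|^2\le z^2$ conditionally on the earlier epochs. By Doob's inequality,
$$\Pr(Z_k>t\mid\text{earlier epochs})\le\min\{1,z^2/t^2\}.\tag{9}$$

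*Step 2: the error within an epoch.* At arc length $s\le\tau$, let $v$ be the estimate that defines the current step. Put $w(s)=v$, with one exception: if $Z_k>h$ and the epoch has a short step, put $w(s)=h\,u(v)$ on its long step. Let $e(s)=\|w(s)-\nabla f(p(s))\|$. Since $w=\|w\|u(v)$ and $p'=-u(v)$,
$$D'\ge\|w\|-e,\qquad\|\nabla f(p)\|\le\|w\|+e.\tag{10}$$
We bound $e$ in three cases.

- *The epoch has no short step.* Then $e\le Z_k+Lr$. This covers $h=0$.
- *It has a short step and $Z_k\le h$.* We claim that $v_t-\nabla f(y_t)=M_t$ at every $y_t$ reached by arc length $\tau$. Suppose this holds at $t$, and that $y_{t+1}$ is also reached by arc length $\tau$. Then $\|v_t\|<h$, so $\|\nabla f(y_t)\|\le2h$. On $[y_t,y_{t+1}]$ the gradient norm is at most $2h+L\eta\le g$. The indicator therefore equals one, and the claim holds at $t+1$. Hence $e\le Z_k+L\eta$ on short steps and $e\le Z_k+Lr$ on the long step.
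- *It has a short step and $Z_k>h$.* Then $\|\nabla f(y_0)\|\le h+Z_k$, and $\|w\|\le h$ throughout the epoch. By smoothness, $e\le3Z_k+Lq\eta$ on short steps and $e\le3Z_k+Lq\eta+Lr$ on the long step.

Let $\psi(t)=3t+Lq\eta\,\mathbf 1\{t>h\}$ if $h>0$, and $\psi(t)=3t$ if $h=0$. On a long step, $\|w\|+\rho\ge H\ge4Lr$. On a short step, $\rho\ge4L\eta$. In all cases, therefore,
$$e\le\psi(Z_k)+(\|w\|+\rho)/4.\tag{11}$$

*Step 3: averaging over epochs.* Let $X$ have the tail on the right side of (9), so that $\mathbb EX=2z$. If $h>0$, then (5) and (6) give $Lq\eta\le2Lhr/\rho\le h^2/(2\rho)$. Hence $\mathbb E\psi(X)\le6z+z^2/(2\rho)\le7z$. By Lemma 1, with probability at least $1-224z/\rho\ge15/16$,
$$\sum_{i\le k}\psi(Z_i)\le k\rho/32\quad\text{for all }k.\tag{12}$$

Assume (12), and set $W(s)=\int_0^s(\|w\|+\rho)$. Every epoch has length at most $4P/\rho$. A completed epoch contains $q$ short steps or a long step, so it adds at least $P$ to $W$.

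If $s\le\tau$ lies in epoch $k\ge2$, the terms $\psi(Z_i)$ in (11) contribute to $\int_0^se$ at most
$$\frac{4P}\rho\cdot\frac{k\rho}{32}\le\frac{(k-1)P}4\le\frac{W(s)}4 .$$
In the first epoch they also contribute at most $W(s)/4$, because $\psi(Z_1)\le\rho/32$. Thus $\int_0^se\le W(s)/2$. Integrating (10) gives
$$W(s)\le2(D(s)+\rho s),\qquad sA(s)\le\tfrac32W(s).$$
These inequalities prove (8), and (7) for $s>0$. For $s=0$, use (10) and $e(0)\le Z_1\le\rho/96$. ∎

**Combining the trials.** We show that the event
$$\mathcal B=\mathcal A\cap\big\{\text{the final value of }G\text{ exceeds }\max\{300\rho,\lambda\}\big\}$$
has probability at most $\delta/2$.

On $\mathcal B$ we have $300\rho<G_0\le\sqrt{2L\Delta}+\mu$. Since $\mu\le\rho/4$, this implies $G_0\le2\sqrt{L\Delta}$. Condition on such a value of $G_0$, and fix a tuned $\mathbf c^*\in\mathcal C$ by Lemma 5.

Call a trial of $\mathbf c^*$ *lucky* if it starts outside $S$, or if the conclusion of Lemma 6 holds and its candidate satisfies $\|\nabla f(y)\|\le16A(\bar s)$. By Lemma 6 and Markov's inequality, each trial of $\mathbf c^*$ is lucky with conditional probability at least $7/8$.

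Call a cycle *bad* if, at some time, more than half of its trials of $\mathbf c^*$ so far have been unlucky. Apply Lemma 1 to the indicators of unlucky trials, padded with zeros. It shows that a cycle is bad with conditional probability at most $1/4$. Consequently,
$$\Pr(\text{at least }6\iota\text{ cycles are bad})\le2^{8\iota}4^{-6\iota}\le\delta/2.\tag{13}$$

Now suppose that $\mathcal B$ occurs. All $8\iota$ cycles are completed, and every trial has $\theta=G/300>\rho\ge\theta_0$. By Lemma 4, the iterates stay in $S$ and all the scores sum to at most $2\Delta$. Also, $G$ is updated at most $\iota$ times, because $G_0/(300\rho)\le\sqrt T$.

Consider a cycle that is not bad and contains no update of $G$. Take a lucky trial of $\mathbf c^*$ in it. If $\bar D(\bar s)\le2\theta$, then (7) gives $A(\bar s)\le9\theta$. This yields $G'\le144\theta+\mu\le G/2$, which would cause an update. Hence $\bar D(\bar s)>2\theta$, and Lemma 4 gives $\bar s=\ell=\tau$. By (8), $\lfloor n/q\rfloor P\le3D(\ell)$. The score of the trial therefore satisfies
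$$a\ge\frac{\lfloor n/q\rfloor P}6\ge a_0:=\frac{10^4\Delta n}{12T}.$$

It follows that the mean score of $\mathbf c^*$ never falls below $a_0/2$ during this cycle. By the selection rule, a configuration used $k\ge2$ times had mean score at least $a_0/2$ over its first $k-1$ uses. Scores are non-negative, so the total score of the cycle is at least
$$(2m-|\mathcal C|)\frac{a_0}2\ge\frac{10^4\Delta\,mn}{24T}\ge\frac{10^4\Delta}{24\cdot26\cdot8\,\iota}>\frac{2\Delta}\iota .$$
There can be at most $\iota$ such cycles. Thus at least $6\iota$ cycles are bad, and (13) gives $\Pr(\mathcal B)\le\delta/2$.

**The output.** With probability at least $1-\delta$, the event $\mathcal A$ holds and the final $G$ is at most $\max\{300\rho,\lambda\}$. In case (a), take $C$ large enough that $\lambda\ge300\theta_0$. Every trial then has $\theta\ge\theta_0$, so Lemma 4 gives $\hat x\in S$. In case (b), the norm estimates are accurate at all points. In both cases,
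$$\|\nabla f(\hat x)\|\le G+\mu\le C(\varepsilon_T+\nu_T+\lambda).$$

For the expectation bound in case (b), let $Y$ be the largest error of any batch mean used in $\hat G$. Then $\mathbb EY^2\le T\sigma^2$. On every outcome,
$$\|\nabla f(\hat x)\|\le G_0+Y\le\sqrt{2L\Delta}+2Y.$$
By Cauchy–Schwarz, a failure event of probability $T^{-2}$ contributes at most $(\sqrt{2L\Delta}+2\sigma\sqrt T)/T\le4\nu_T$ to the expectation. ∎

## B Proof of Theorem 2

**The construction.** Fix three $C^\infty$ functions with the following properties.

- $\Phi:[0,\infty)\to[0,1]$ is non-increasing, constant near $0$ and zero on $[1/2,\infty)$. It has $\Phi'\le-2$ on $[1/8,1/4]$.
- $\Psi:[0,\infty)\to[0,1]$ is non-increasing, equal to $1$ on $[0,1/8]$ and zero on $[1/4,\infty)$.
- $\Gamma:\mathbb R\to[0,6]$ has $0\le\Gamma'\le1$, with $\Gamma'=1$ on $[-2,2]$ and $\Gamma'=0$ outside $[-3,3]$.

Let $\gamma\in(0,1]$ and $\pi\in(0,1)$. Put $M=\lceil4\pi T\rceil$ and $Q=4M(T+1)$. The variable is $y=(y_1,\dots,y_M)\in(\mathbb R^Q)^M$, and the initial point is $0$. Let $e_1,\dots,e_M$ be independent, uniformly random standard basis vectors of $\mathbb R^Q$. Write $\Psi_0=1$ and, for $1\le i\le M$,
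$$t_i=\|y_i-e_i\|,\qquad\Psi_i=\Psi(t_i),\qquad\Gamma_i=\Gamma(\langle y_i,e_i\rangle),\qquad w_i=\Psi_{i-1}\prod_{k\ge i}(1-\Psi_k).$$
A sample $\xi$ consists of $M$ independent Bernoulli$(\pi)$ bits. Define
$$F(y)=\frac\gamma2\|y\|^2+\sum_{i=1}^M\Big[(\|y_i\|-1)_+^2-\Phi(t_i)-\gamma\Psi_{i-1}\Gamma_i\Big],$$
$$F(y;\xi)=F(y)-\gamma\sum_{i=1}^M\Big(\frac{\xi_i}\pi-1\Big)w_i\Gamma_i .$$
The gradient of $F(y;\xi)$ is unbiased, and $F(0)-\inf F\le7M$.

**Lemma 7.** *There is a universal $C_1$ such that $\nabla F$ is $C_1$-Lipschitz and the noise $\zeta$ of $F$ satisfies*
$$\mathbb E\|\zeta(y;\xi)\|^2\le V,\qquad\mathbb E\|\zeta(y;\xi)-\zeta(y';\xi)\|^2\le V\|y-y'\|^2,\qquad V=C_1\gamma^2(1/\pi-1).$$

*Proof.* Each summand of $F$ has a Lipschitz gradient with a universal constant, and each block occurs in at most two summands. This proves the first claim.

The bits are independent, and $\Gamma$ and its first two derivatives are bounded. By the product rule, the other two claims follow from
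$$\sum_iw_i^2\le1,\qquad\sum_i\|\nabla w_i\|^2\le C,\qquad\sum_i\|\nabla^2w_i\,v\|^2\le C\|v\|^2\ \text{ for all }v.\tag{14}$$

To prove (14), switch on each index $k\in\{0,\dots,M\}$ independently with probability $\Psi_k$. Then $w_i$ is the probability that the largest index switched on is $i-1$. This gives the first inequality.

The vector $w$ is affine in each $\Psi_k$. Write $\partial_k$ for the derivative in $\Psi_k$. The state of $k$ is irrelevant when a larger index is on. Hence, for $1\le k<l$,
$$\|\partial_kw\|\le2\Pi_k,\qquad\|\partial_k\partial_lw\|\le4\Pi_{kl},\qquad\text{where }\ \Pi_k=\prod_{j>k}(1-\Psi_j),\quad\Pi_{kl}=\prod_{j>k,\,j\ne l}(1-\Psi_j).$$
Each of $\sum_k\Psi_k\Pi_k$ and $\sum_{k<l}\Psi_k\Psi_l\Pi_{kl}$ is a sum of probabilities of disjoint events, so each is at most one. Also $\|\nabla\Psi_k\|^2\le C\Psi_k$, since $\Psi_k$ is non-negative and has a bounded Hessian. Therefore
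$$\sum_i\|\nabla w_i\|^2=\sum_k\|\nabla\Psi_k\|^2\|\partial_kw\|^2\le C .$$
The off-diagonal blocks of the Hessians $\nabla^2w_i$ have total squared Frobenius norm
$$2\sum_{k<l}\|\nabla\Psi_k\|^2\|\nabla\Psi_l\|^2\|\partial_k\partial_lw\|^2\le C.$$
The diagonal blocks contribute $\sum_k\|\partial_kw\|^2\|\nabla^2\Psi_k\,v_k\|^2\le C\|v\|^2$. This proves (14). ∎

**Lemma 8.** *If $t_i>1/8$ for some $i$, then $\|\nabla F(y)\|>\gamma/8$. If $\|\nabla F(y)\|\le1$, then $\zeta(\cdot\,;\xi)$ is constant in a neighborhood of $y$.*

*Proof.* For $t_i>0$, let $n_i=(y_i-e_i)/t_i$. The gradient in block $i$ is
$$\nabla_iF=\alpha_in_i+2(\|y_i\|-1)_+\,u(y_i)+\gamma(y_i-\chi_ie_i).$$
Here $\alpha_i=-\Phi'(t_i)-\gamma\Psi'(t_i)\Gamma_{i+1}\ge|\Phi'(t_i)|$, with $\Gamma_{M+1}=0$, and $\chi_i=\Psi_{i-1}\Gamma'(\langle y_i,e_i\rangle)\in[0,1]$.

Note that $\langle n_i,y_i\rangle\ge0$ when $\|y_i\|\ge1$. Taking the inner product with $u(y_i)$ shows that $\|\nabla_iF\|\ge2$ when $\|y_i\|\ge2$. Taking it with $n_i$ gives
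$$\|\nabla_iF\|\ge|\Phi'(t_i)|+\gamma t_i-\gamma(1-\chi_i).\tag{15}$$

For the first claim, take the smallest $i$ with $t_i>1/8$. Either $\|y_i\|\ge2$, or $\chi_i=1$ and (15) gives the claim.

For the second claim, the right side of (15) exceeds one when $t_i\in[1/8,1/4]$. So $\|\nabla F(y)\|\le1$ forces $\|y_i\|<2$ and $t_i\notin[1/8,1/4]$ for all $i$. Near such a point, every $w_i$ is constant and every $\Gamma_i$ is affine. ∎

**Lemma 9.** *For every algorithm with $T$ evaluations, there is a choice of $e_1,\dots,e_M$ for which its output satisfies $\|\nabla F\|>\gamma/8$ with probability at least $1/2$.*

*Proof.* Suppose that $t_i>1/2$ for all $i>k$. Near $y$, we then have $\Phi(t_i)=\Psi_i=0$ for $i>k$. Let $F_k(y;\xi)$ be the formula obtained by making these substitutions. It involves only $e_1,\dots,e_{k+1}$ and $\xi_1,\dots,\xi_{k+1}$. For $k<M$ we have $w_{k+1}=\Psi_k$, so the only term containing $e_{k+1}$ is
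$$-\gamma(\xi_{k+1}/\pi)\Psi_k\Gamma_{k+1}.$$

Consider an auxiliary run with a counter $k$, initially zero. Each call is answered by $\nabla F_k(y;\xi)$. The counter then increases by one if $k<M$ and $\xi_{k+1}=1$.

At each call with $k<M$, the bit $\xi_{k+1}$ has either never been examined, or has been examined and found to be zero. So the counter increases with conditional probability at most $\pi$. By Markov's inequality, it reaches $M$ with probability at most $\pi T/M\le1/4$.

Given the history of this run, the vectors $e_i$ with $i>k$ remain uniform. A point of $\mathbb R^Q$ is within distance $1/2$ of at most one basis vector. Hence the probability that some query, or the output, has $t_i\le1/2$ for an index $i$ above the current counter is at most $M(T+1)/Q=1/4$.

Outside these two events, the auxiliary run coincides with the true run, and the output has $t_M>1/2$. Apply Lemma 8 and average over $e_1,\dots,e_M$. ∎

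**Scaling.** Let $\epsilon=c\,\varepsilon_T$ with $c\le1$ small. Take $C=1/c$ in the theorem, so that $\epsilon^2T\ge\sigma^2$. For a number $\beta\ge8\epsilon$ chosen below, set
$$\gamma=\frac{8\epsilon}\beta,\qquad\frac1\pi=1+\frac{\sigma^2}{64C_1\epsilon^2},\qquad s=\frac\Delta{7M\beta},\qquad f(x;\xi)=\beta s\,F(x/s;\xi).$$
Then $M\le C_2\epsilon^2T/\sigma^2$ for a universal $C_2$. The gap of $f$ is at most $\Delta$, and the variance is at most $\sigma^2$. By Lemma 9, the output has gradient norm above $\beta\gamma/8=\epsilon$ with probability at least $1/2$.

By Lemma 7, the smoothness constant of $f$ and the mean-square Lipschitz constant of its noise are at most
$$\frac{C_1\beta}s\le\frac{7C_1C_2(\beta\epsilon)^2T}{\Delta\sigma^2}\qquad\text{and}\qquad\frac\sigma s\le\frac{7C_2\beta\epsilon^2T}{\Delta\sigma},\tag{16}$$
respectively. By the definition of $\varepsilon_T$, at least one of the following cases applies.

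- *$\varepsilon_T\le2(L_g\Delta\sigma/T)^{1/3}$.* Take $\beta=8\epsilon$. The second quantity in (16) is at most $448C_2c^3L_g\le L_g$. So Assumption 3 holds everywhere.
- *$\varepsilon_T\le2(\sigma/g)\sqrt{L\Delta/T}$.* Take $\beta=\max\{g,8\epsilon\}$. By Lemma 8, the noise is locally constant wherever $\|\nabla f\|\le\beta$. It is therefore constant on each segment in $S_g$, and Assumption 3 holds.

Since $\varepsilon_T^2\le\sigma\sqrt{L\Delta/T}$, both cases give $\beta\epsilon\le8c\,\sigma\sqrt{L\Delta/T}$. The first quantity in (16) is then at most $448C_1C_2c^2L\le L$. Thus Assumptions 1–3 hold. ∎

## C Proof of Theorem 3

Let $\xi$ be Bernoulli with mean $1/(4T)$, and define
$$f'(x;\xi)=f_0'(x)+4T\xi\,\big(3b+2B(x-1)_+\big).$$
Then $f'(x)=b(x+1)+2B(x-1)_+$, so $S=[-2,0]$. On $S$, the smoothness constant is $b$ and the gap is $b/2$. The noise is constant on $S$ and has variance at most $36Tb^2=\sigma^2$.

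With probability at least $3/4$, the first $T$ samples are all zero. In that case the run coincides with the run on $f_0$. Hence $\hat x\ge3/2$ with probability at least $\frac34\cdot\frac23=\frac12$, and at such a point $f'(\hat x)\ge B$. ∎
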